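# Measuring Instance-Level Label Noise: One Logarithm per Appearance

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that memorizes noisy labels does a different amount of harm on instances that appear once, twice, or $l$ times in its training set. We ask whether this harm can be measured from the $n$ noisy examples themselves. The domain is unrestricted, and both the instance frequencies and the instance-dependent noise rates are unknown. When the noise rates are at most $\eta<1/2$, the minimax error for $l$-appearance instances is $\Theta((\log n)^{-l})$. The same rate holds for loss correction, label smoothing and peer loss. It is also the minimax regret of choosing between two treatments when neither dominates the other. Much of the difficulty comes from the unknown frequencies. Enlarging the sample $\kappa$-fold with *unlabeled* instances lowers the error to $\Theta((\kappa\log n)^{-l})$, and labeling these instances would not improve the order. The gain stops at the floor $\exp\big(-(1+o(1))\sqrt{2l\log\frac{1-\eta}{\eta}\,\log n}\big)$, which persists when the frequencies are known exactly.

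## 1 Introduction

Liu (2021) studied noisy labels in the long-tail model of Feldman (2020). He split the error of a memorizing classifier according to the number $l$ of times that an instance appears, and argued that frequent and rare instances should be treated differently. To act on this advice, a learner needs to know how much error each group contributes and which treatment reduces it. Both answers depend on the true labels, which the learner never sees.

For an instance seen once, the question may look hopeless, because nothing contradicts its only label. Yet the singletons of a sample come from the same population as some instances that happened to be drawn several times, and the labels of those instances can disagree. We determine how much can be inferred in this way.

- We find the minimax rate for measuring the harm of memorization, for each fixed $l$ and in total, including the transition as the noise bound approaches $1/2$ (Theorem 3).
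- We extend the result to every treatment based on label counts, determine the value of unlabeled data, and find the sharp exponent at which that value runs out (Theorem 4).
- We prove a dichotomy for choosing between two treatments from data (Theorem 5).

All proofs are in the Appendix.

### 1.1 Related works

**Error of a memorizing model.** The estimator of Good (1953) gives the probability mass of the $l$-appearance instances. Feldman et al. (2026) develop leave-one-out and hybrid estimators for data-dependent events, including the errors of memorizing classifiers, with accuracy $O(n^{-1/2})$ in the basic cases. Their test point has the same law as the training data. Ours carries a clean label, and this changes the rate from polynomial to logarithmic.

**Repeated labels.** Liu et al. (2023) study when several noisy labels identify a transition matrix. Ishida et al. (2023) and Ushio et al. (2025) estimate the Bayes error from soft or repeated labels. Tian et al. (2017) and Vinayak et al. (2019) learn a population of coin biases. Lee and Valiant (2021) treat biases separated by a gap, with adaptive sampling.

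The closest result is due to Lin et al. (2026), who build on work of Zhang and Amini. They obtain minimax rates for threshold functionals of binomial mixtures under margin conditions, using Jackson polynomials. Every item in their model has the same prescribed number of labels. In ours the number of labels is random, its mean is unknown, and that mean can depend arbitrarily on the noise rate. This dependence produces the exponent $l$ and the value of unlabeled data. To our knowledge, neither has appeared before.

**Polynomial methods.** Estimating a polynomial approximation without bias, and proving lower bounds by moment matching, are techniques of Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Jiao et al. (2018) use bivariate approximation for the $L_1$ distance, with rates that depend on the alphabet size. Ali (2026) applies Chebyshev approximation to latent proportions in bivariate Poisson mixtures. We follow this tradition. The constructions specific to our problem are a product of two signed measures for the lower bound, and frequency cutoffs that depend on the polynomial degree for the upper bound.

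### 1.2 Overview of the main results

**Theorem 1 (Disparate Measurability, Informal).** *If the noise rates stay below a fixed $\eta<1/2$, the harm on $l$-appearance instances can be measured to within order $(\log n)^{-l}$, and no better. If they may approach $1/2$, the rate is $(\log n)^{-1/2}$ for every $l$.*

**Theorem 2 (Unlabeled Data, Informal).** *Under a fixed noise bound, each doubling of the sample by unlabeled instances divides the rate by $2^l$, until it reaches a floor of order $\exp(-\Theta(\sqrt{\log n}))$.*

## 2 Formulation

Let $X$ be a countably infinite set, $D$ an unknown distribution on $X$, and $f:X\to\{-1,+1\}$ an unknown labeling. We write $L=\log n$ and $w_l(\lambda)=e^{-\lambda}\lambda^l/l!$. Throughout, $l\ge1$ is fixed and $n$ is large.

### 2.1 Noisy labels

The training set $S'$ consists of $n$ independent pairs $(x,\tilde y)$. Here $x\sim D$, and $\tilde y$ differs from $f(x)$ with an unknown probability $e(x)\le\eta\le1/2$. Put
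$$\gamma=1-2\eta,\qquad t_x=\mathbb E[\tilde y\mid x]=f(x)(1-2e(x)).$$
Then $t_x$ lies in $I_\gamma=\{t:\gamma\le|t|\le1\}$. We assume no relation among $D$, $f$ and $e$. Let $l_x$ be the number of appearances of $x$ in $S'$.

### 2.2 Treatments and their harm

A *treatment* of the $l$-appearance instances is a vector $\varphi\in[0,1]^{l+1}$. If $k$ of the $l$ labels of $x$ are positive, the classifier $h$ predicts $+1$ with probability $\varphi_k$. With their parameters held fixed, the rules analyzed by Liu (2021) all have this form:

- Memorization has $\varphi_k=k/l$.
- Loss correction (Natarajan et al., 2013) applies an affine map to $k/l$ and caps the result.
- Label smoothing (Lukasik et al., 2020) shrinks $k/l$ toward $1/2$.
- Peer loss (Liu and Guo, 2020) compares $k/l$ with a threshold.

The *harm* of $\varphi$ is its contribution to the clean test error:
$$H_\varphi=\sum_{x:\,l_x=l}D(x)\,\mathbb P[h(x)\ne f(x)\mid S'].$$
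This is the $l$-th term of Liu's excessive generalization error, with the actual mass $D(x)$ in place of the prior-based weight $\tau_l$. For memorization we write $H_l$, and we put $H_{\rm all}=\sum_{l\ge1}H_l$.

An estimator sees $S'$ and $m\ge0$ further unlabeled draws from $D$. Set $\kappa=1+m/n$, and let $m=\infty$ mean that $D$ is known. The minimax error for a target $H$ is
$$\mathcal R_m(H)=\inf_{\hat H}\ \sup_{D,\,f,\,e\le\eta}\ \mathbb E|\hat H-H|.$$

## 3 Measuring the Harm of Memorization

The mean prediction of a treatment on an instance with $t_x=t$ is the polynomial
$$\psi(t)=\sum_{k=0}^l(2\varphi_k-1)\binom lk\Big(\frac{1+t}2\Big)^k\Big(\frac{1-t}2\Big)^{l-k}.$$
Its mean error is $r(t)=(1-u(t))/2$, where $u(t)=\operatorname{sgn}(t)\psi(t)$. Memorization has $\psi(t)=t$ and $u(t)=|t|$. The polynomial $\psi$ vanishes identically only for the coin flip $\varphi\equiv1/2$.

To each target we attach a weight: $w=w_l$ for $H_\varphi$, and $w(\lambda)=1-e^{-\lambda}$ for $H_{\rm all}$. Define
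$$\theta_\tau=\sum_xD(x)\,w(\tau D(x))\,r(t_x).$$

**Lemma 1.** *For each target $H$ and every $\tau>0$, we have $\mathbb E|H-\theta_\tau|\le Cn^{-1/2}+C|\log(\tau/n)|$.*

If the test labels were noisy too, $u(t)$ would become the polynomial $t\psi(t)$, which can be estimated without bias from $l+1$ labels. The clean error instead contains $\operatorname{sgn}(t)$.

**Under a fixed noise bound, each appearance improves the rate by one factor of $\log n$.**

**Theorem 3.** *Fix $l\ge1$ and $\gamma_0<1$. Uniformly over $0\le\gamma\le\gamma_0$,*
$$\mathcal R_0(H_l)\asymp\frac{1}{\sqrt L\,(1+\gamma\sqrt L)^{2l-1}},\qquad \mathcal R_0(H_{\rm all})\asymp\frac1{\sqrt L\,(1+\gamma\sqrt L)}.$$

For fixed $\gamma>0$ the two rates are $L^{-l}$ and $L^{-1}$. So the total harm can be estimated consistently on a domain of any size, and it is exactly as hard to measure as the harm on singletons. The disparity between different values of $l$ disappears when $\gamma=O(L^{-1/2})$.

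The exponent has a simple interpretation. The difficult instances have expected count $\lambda\approx1/L$, and a fraction of order $\lambda^l$ of their mass appears exactly $l$ times. In the lower bound, their noise rates are arranged so that instances with few labels reveal nothing. The frequencies are arranged so that instances with many labels reveal almost nothing.

## 4 How Much Do Unlabeled Instances Help?

We now fix $\eta\in(0,1/2)$ and put
$$\beta=\log\frac{1-\eta}{\eta},\qquad \kappa_*=\exp\sqrt{2\beta L/l}.$$

**Up to the threshold $\kappa_*$, an additional instance is as useful without its label as with it.**

**Theorem 4.** *Fix a treatment $\varphi$ other than the coin flip, and fix $\varepsilon\in(0,1)$.*

*(a) Uniformly over $1\le\kappa\le\kappa_*^{1-\varepsilon}$,*
$$\mathcal R_m(H_\varphi)\asymp(\kappa\log n)^{-l}.$$
*The lower bound holds even if the $m$ additional instances come with noisy labels.*

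*(b) Uniformly over $\kappa\ge\kappa_*$, including $m=\infty$,*
$$\mathcal R_m(H_\varphi)=\exp\Big(-(1+o(1))\sqrt{2l\beta\log n}\Big).$$

In this theorem the target is always the harm of training on the original $n$ examples. Without unlabeled data, accuracy $\delta$ requires $n=\exp(\Theta(\delta^{-1/l}))$. With unlabeled data, the threshold falls to
$$n=\exp\Big((1+o(1))\frac{\log^2(1/\delta)}{2l\beta}\Big),$$
and $m=n^{1+o(1)}$ suffices. This gain requires no cluster or smoothness assumption. The unlabeled counts indicate how likely an instance was to receive many labels, and therefore how much weight its labels should get.

## 5 Can the Data Choose a Treatment?

Let $\varphi$ and $\varphi'$ be two treatments, with mean errors $r$ and $r'$. A selector $\hat\varphi$ chooses one of them from the data. Its regret is $\mathbb E[H_{\hat\varphi}-\min(H_\varphi,H_{\varphi'})]$.

**Either one treatment is always at least as good, or choosing is as hard as measuring.**

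**Theorem 5.** *Fix $\eta\in(0,1/2)$ and $\varepsilon\in(0,1)$, and let $\kappa\le\kappa_*^{1-\varepsilon}$. If $r-r'$ does not change sign on $I_\gamma$, the minimax regret is $O(n^{-1/2})$. Otherwise it is $\Theta((\kappa\log n)^{-l})$.*

For example, consider whether to keep the labels of singletons or to replace them all by $-1$. Neither choice dominates, so the minimax regret without unlabeled data is $\Theta(1/\log n)$.

For $l=2$, peer loss with a threshold in $(0,1/2)$ has $\varphi=(0,1,1)$. It beats memorization at $t=\gamma$ and loses at $t=-\gamma$. Choosing between the two costs $\Theta(1/\log^2n)$.

## 6 Takeaways and Conclusion

**Rare instances.** The harm of memorized noise can be measured from noisy labels alone. In the worst case the rate is logarithmic, and it is slowest for singletons.

**Unlabeled instances.** A learner who wants to evaluate or select a treatment gains as much, in rate, from more instances as from more labeled instances. This holds until the sample has grown by a factor of about $\kappa_*$.

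**Scope.** The results concern binary labels, absolute error and fixed $l$. Near and beyond $\kappa_*$ we determine the leading exponent of the error, but not its exact order.

# Appendix

Section A collects the tools. Section B proves the results in the order in which they were stated. Constants may depend on the quantities that the relevant statement holds fixed.

## A Tools

### Notation and standard facts

For power series, $F\ll G$ means that each coefficient of $F$ is bounded in absolute value by the corresponding coefficient of $G$. The total variation norm of a signed measure is $\|\cdot\|$. Let $E_k(g)$ be the uniform distance on $I_\gamma$ from $g$ to the polynomials of degree at most $k$.

We use three classical facts (DeVore and Lorentz, 1993; Rivlin, 1990).

**(F1) Duality.** If $g$ is continuous and $E_k(g)>0$, there is a signed measure $\xi$ on $I_\gamma$ with $\|\xi\|=1$ that annihilates all polynomials of degree at most $k$ and has $\int g\,d\xi=E_k(g)$.

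**(F2) V. A. Markov's inequality.** If $p(\lambda)=\sum_{j\le K}p_j\lambda^j$ is bounded by $1$ on $[0,M]$, then $|p_j|\le(4K^2/M)^j/(2j)!$. This is the rescaled form of the bound $|p^{(j)}|\le T_K^{(j)}(1)\le K^{2j}/(2j-1)!!$ on $[-1,1]$, where $T_K$ is the Chebyshev polynomial.

**(F3) Bernstein's theorem.** For $k\ge1$, the distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $k$ is at least $c_1/k$, for an absolute constant $c_1>0$.

Both upper bounds use the Jackson-type kernel
$$\Phi(z)=\Big(\frac{\sin(z/q)}{z/q}\Big)^q,\qquad q=2l+2.$$
It is even and entire, with $\Phi(0)=1$ and $\Phi\ll e^z$. On the real line, $0\le\Phi(z)\le\min\{1,(q/|z|)^q\}$. We also use $i!/(2i)!\le2^{-i}/i!$.

### Poisson sampling for upper bounds

Put $\tau=n-n^{2/3}$ and $\lambda_x=\tau D(x)$. We use only the first $\mathrm{Poi}(\tau)$ examples. The numbers $A_x$ and $B_x$ of positive and negative labels are then independent Poisson variables, with means $\lambda_x(1+t_x)/2$ and $\lambda_x(1-t_x)/2$.

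If $m\ge n$, we let the unlabeled instances arrive as a Poisson process of rate $\tau$ during the time interval $[0,m/n]$. The number of arrivals of $x$ by time $v$ is $\mathrm{Poi}(v\lambda_x)$, independently across $x$ and of the labeled data.

By Chebyshev's inequality, either supply runs out with probability $O(n^{-1/3})$. We output $0$ in that event, and we clip every estimate to $[0,1]$. By Lemma 1, it suffices to estimate $\theta_\tau$ in the Poisson model, at an additional cost of $O(n^{-1/3})$.

### Approximating the sign

**Lemma 2.** *Fix $\gamma\in(0,1)$.*

*(i) On $I_\gamma$ we have $\operatorname{sgn}t=\sum_{j\text{ odd}}\Delta_j(t)$, where $\Delta_j$ is a polynomial of degree at most $j$. It satisfies $|\Delta_j|\le Ce^{-\beta j/2}$ on $I_\gamma$, and the absolute values of its coefficients sum to at most $C^j$.*

*(ii) For every nonzero polynomial $\psi$ and all $k\ge1$, we have $E_k(\operatorname{sgn}\cdot\,\psi)\ge ck^{-C}e^{-\beta k/2}$.*

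*Proof.* Expand functions of $v\in[\gamma^2,1]$ in the polynomials $T_i(z(v))$, where $z(v)=(2v-1-\gamma^2)/(1-\gamma^2)$. For $y\ge0$ put
$$\zeta=\frac{1+\gamma^2+2y}{1-\gamma^2},\qquad \rho(y)=\zeta+\sqrt{\zeta^2-1}.$$
Then $\rho(0)=e^\beta$, $\rho'>0$ and $\rho(y)\ge y$. For $i\ge1$, the $i$-th Chebyshev coefficient of $1/(v+y)$ is $2(-1)^i\rho(y)^{-i}/\sqrt{(y+\gamma^2)(y+1)}$.

Let $P$ be a polynomial. We have $v^{-1/2}=\pi^{-1}\int_0^\infty y^{-1/2}(v+y)^{-1}dy$, and $(P(v)-P(-y))/(v+y)$ is a polynomial in $v$ of degree less than $\deg P$. So for $i>\deg P$, the $i$-th coefficient of $P(v)/\sqrt v$ is
$$\frac{2(-1)^i}{\pi}\int_0^\infty\frac{P(-y)\,\rho(y)^{-i}}{\sqrt{y(y+\gamma^2)(y+1)}}\,dy.\tag{1}$$

For $P=1$, these coefficients $c_i$ are $O(e^{-\beta i})$. Since $\operatorname{sgn}t=t/\sqrt{t^2}$, the choice $\Delta_{2i+1}(t)=c_i\,t\,T_i(z(t^2))$ proves (i). The bound on the coefficients follows from the Chebyshev recurrence.

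For (ii), write $\psi(t)=\psi_0(v)+t\psi_1(v)$ with $v=t^2$. The even part of $\operatorname{sgn}\cdot\,\psi$ is $v\psi_1(v)/\sqrt v$, and its odd part is $t\psi_0(v)/\sqrt v$. An approximation of degree $k$ and error $\delta$ therefore gives an approximation of $P(v)/\sqrt v$ of degree at most $k/2$ and error at most $\delta/\gamma$, for a nonzero $P\in\{v\psi_1,\psi_0\}$. Hence the coefficient of order $i=\lfloor k/2\rfloor+1$ is at most $2\delta/\gamma$ in absolute value.

If $P$ vanishes to order $d$ at zero, Laplace's method shows that (1) has magnitude $\asymp i^{-d-1/2}e^{-\beta i}$ for large $i$. This proves (ii) for large $k$. Monotonicity of $E_k$ covers the remaining values. ∎

### Hiding the frequent instances

In Lemmas 3 and 4 we assume $1\le\kappa\le\exp(L^{2/3})$ and $l\le k\le\sqrt L$. For the target $H_{\rm all}$, take $l=1$.

**Lemma 3.** *There are $\delta\in(0,1)$ and a signed measure $\nu$ on $[\delta,L]$, with $\|\nu\|\le2$, such that*
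$$\sum_{s\ge k+2}\Big|\int\frac{w_s(2\kappa\lambda)}{\lambda}\,d\nu\Big|\le9n^{-3},\qquad \int w\,d\nu\ge c\Big(\frac{k^2}{\kappa L}\Big)^l.\tag{2}$$

*Proof.* Put $K=\lceil4L\rceil$, $M=K/(32\kappa)$ and $\lambda_0=k^2M/(16K^2)$. Then $\lambda_0\le\min\{1/2,M\}$ and $\lambda_0\asymp k^2/(\kappa L)$.

Let $p$ have degree at most $K$ and be bounded by $1$ on $[0,M]$. By (F2) and $(2j)!\ge(2j/e)^{2j}$,
$$\sum_{j>k}|p_j|\lambda_0^j\le\sum_{j>k}\frac{(k^2/4)^j}{(2j)!}\le\sum_{j>k}2^{-j}\le1.$$
So the functional $p\mapsto\sum_{j\le k}p_j\lambda_0^j$ has norm at most $2$. The Hahn–Banach and Riesz theorems give a measure $\nu$ on $[0,M]$ with $\|\nu\|\le2$ and
$$\int\lambda^j\,d\nu=\lambda_0^j\quad(0\le j\le k),\qquad\int\lambda^j\,d\nu=0\quad(k<j\le K).$$

For $s\ge k+2$, the power series of $w_s(2\kappa\lambda)/\lambda$ contains only degrees above $k$. Only degrees above $K$ therefore contribute to its integral. The sum in (2) is at most
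$$2\sum_{i\ge K+2}\frac{(4\kappa)^iM^{i-1}}{i!}\le8\kappa\sum_{i>K}\frac{(K/8)^i}{i!}\le8\kappa e^{-K}\le8n^{-3}.$$

In $\int w\,d\nu$, the terms of degree at most $k$ form an alternating sum that is at least $\lambda_0^l(1-\lambda_0)/l!$. The terms of degree above $K$ contribute at most $2M^l\sum_{i>K-l}M^i/i!=O(n^{-3})$ in absolute value, which is negligible.

Finally, push $\nu$ forward under $\lambda\mapsto\max\{\lambda,\delta\}$. The weight $w$ is continuous, and $\lambda\mapsto(w_s(2\kappa\lambda)/\lambda)_{s\ge1}$ extends to a continuous map from $[0,M]$ to $\ell^1$. So (2) holds for sufficiently small $\delta$. ∎

**Lemma 4.** *Let $\nu$ be as in Lemma 3. Let $\xi$ be a signed measure on $I_\gamma$, with $\|\xi\|\le1$, that annihilates all polynomials of degree at most $k+1$. Let $\mu_0,\mu_1$ be probability measures on $[\delta,L]\times I_\gamma$ with $\mu_1-\mu_0=\alpha\,\nu\otimes\xi$ for some $\alpha\in(0,1]$. Then there are priors $\Pi_0,\Pi_1$ on $(D,f,e)$ with the following properties.*

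*(i) The laws of $n+m$ labeled examples under the two priors are at total variation distance $o(1)$.*

*(ii) Under $\Pi_b$, each target satisfies $|H-\int w(\lambda)r(t)\,d\mu_b|\le n^{-1/3}$ with probability $1-o(1)$.*

*Proof.* Take $N=\lceil n/\delta\rceil$ points of $X$. Independently for each point, draw $(\lambda_x,t_x)$ from the subprobability measure $(n/N)\lambda^{-1}\mu_b$, and give the remaining probability to $(0,1)$. The value $t_x$ determines $f(x)$ and $e(x)$, with $f(x)=+1$ if $t_x=0$.

The variable $Z=n^{-1}\sum_x\lambda_x$ has mean $1$ and variance at most $L/n$. Set $D(x)=\lambda_x/(nZ)$, with an arbitrary choice if $Z=0$.

(i) Give each $x$ an independent $\mathrm{Poi}(2\kappa\lambda_x)$ number of noisy labels. Given the parameters, these examples in random order form an i.i.d. sample of size $\mathrm{Poi}(2\kappa nZ)$. This size exceeds $\kappa n=n+m$ with probability $1-o(1)$. It is therefore enough to compare the two Poisson experiments.

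For one instance, consider the event that it receives the labels $y_1,\dots,y_s$, where $s\ge1$. Its probabilities under the two priors differ by
$$\frac{\alpha n}{N}\int\frac{w_s(2\kappa\lambda)}\lambda\,d\nu(\lambda)\cdot\int\prod_{i=1}^s\frac{1+ty_i}2\,d\xi(t).$$
The second integral vanishes for $s\le k+1$. For every $s$, its absolute values sum to at most $1$ over the label strings. By (2), the total variation distance for one instance is at most $9n^{-2}/N$. Summing over the $N$ independent instances proves (i).

(ii) The variable $n^{-1}\sum_x\lambda_xw(\lambda_x)r(t_x)$ has mean $\int wr\,d\mu_b$ and variance at most $L/n$. Since $\lambda w'(\lambda)$ is bounded, it differs from $\theta_n$ by $O(|Z-1|)$ whenever $|Z-1|\le1/4$. Chebyshev's inequality and Lemma 1 finish the proof. ∎

**The resulting lower bound.** Suppose that $E_{k+1}(u)\ge1/L$, and take $\xi$ from (F1) for $u$ and degree $k+1$. The measure $\nu\otimes\xi$ has total mass zero and norm at most $2$. It is thus a difference $\mu_1-\mu_0$ of probability measures.

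The two values in Lemma 4(ii) differ by
$$\Gamma=\tfrac12E_{k+1}(u)\int w\,d\nu\ge n^{-o(1)}.$$
An estimate within $\Gamma/4$ of $H$ would identify the prior, except on an event of probability $o(1)$. By Lemma 4(i), every estimator must miss by more than $\Gamma/4$ with probability at least $1/2-o(1)$ under one of the priors. Consequently, even when all $n+m$ examples are labeled,
$$\mathcal R_m(H)\ge c\Big(\frac{k^2}{\kappa L}\Big)^lE_{k+1}(u).\tag{3}$$

## B Proofs

### Proof for Lemma 1

For $p\in(0,1]$ and $j\ge0$, both $\mathbb P[\mathrm{Bin}(n,p)=j]$ and $w_j(np)$ are at most $(j+1)/(np)$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ (Barbour and Hall, 1984). The two probabilities thus differ by at most $\min\{p,(j+1)/(np)\}\le\sqrt{(j+1)/n}$. Taking $j=l$, or $j=0$ for $H_{\rm all}$, gives $|\mathbb EH-\theta_n|\le Cn^{-1/2}$.

Deleting one appearance of $x$ changes $H_\varphi$ by at most $D(x)\mathbf 1\{l_x\in\{l,l+1\}\}$. It changes $H_{\rm all}$ by at most $D(x)/l_x$. The Efron–Stein inequality gives
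$$\operatorname{Var}H_\varphi\le(l+1)\sum_xD(x)^2\,\mathbb P[l_x\in\{l,l+1\}]\le\frac Cn,$$
$$\operatorname{Var}H_{\rm all}\le\sum_xD(x)^2\,\mathbb E\frac2{l_x+1}\le\frac2n.$$
Finally, $|\theta_\tau-\theta_n|\le\sup_\lambda|\lambda w'(\lambda)|\cdot|\log(\tau/n)|$. ∎

### Proof for Theorem 3

**Upper bound for fixed $l$.** We give the construction for an arbitrary treatment. Let
$$\sigma(z)=\int_0^z\Phi\Big/\int_0^\infty\Phi.$$
This function is odd and entire, and $\sigma\ll Ce^z$. On the real line, $|\sigma|\le1$ and $|\sigma(z)-\operatorname{sgn}z|\le C(1+|z|)^{-2l}$.

With $\omega^2=L/64$, define
$$V(a,b)=\sigma\big(\omega(\sqrt a-\sqrt b)\big)\,\sigma\big(\omega(\sqrt a+\sqrt b)\big).$$
The right side is even in each square root, so $V(a,b)=\sum_{i,j}V_{ij}a^ib^j$ is entire. As a series in the square roots, it is majorized by $Ce^{2\omega(\sqrt a+\sqrt b)}$. Hence
$$i!\,j!\,|V_{ij}|\le C\,\frac{(2\omega^2)^{i+j}}{i!\,j!}.\tag{4}$$

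For $a=\lambda(1+t)/2$ and $b=\lambda(1-t)/2$, we have $|\sqrt a\pm\sqrt b|\ge|t|\sqrt{\lambda/2}$. It follows that
$$|V(a,b)-\operatorname{sgn}t|\le C(1+\omega|t|\sqrt\lambda)^{-2l}.\tag{5}$$

Both $\lambda^{l+1}$ and $\lambda^{l+1}\psi(t)$ are homogeneous polynomials of degree $l+1$ in $(a,b)$. In each, the coefficient of $a^pb^{l+1-p}$ is at most $\binom{l+1}p$ in absolute value. Let $F_{ij}$ be the Taylor coefficients of
$$F(a,b)=\frac{\lambda^{l+1}}{2\,l!}\big(1-\psi(t)V(a,b)\big),$$
and put $g_l(i,j)=i!\,j!\,F_{ij}$.

By (4) and $(p+i)!\le2^{p+i}p!\,i!$,
$$\sup|g_l|\le C\,(l+1)(l+2)\,2^{l+1}e^{8\omega^2}\le C'4^ln^{1/8},\tag{6}$$
where $C'$ depends only on the constant in (4). Also $g_l(0,0)=0$. For independent $A\sim\mathrm{Poi}(a)$ and $B\sim\mathrm{Poi}(b)$,
$$\mathbb Eg_l(A,B)=e^{-\lambda}F(a,b)=\lambda w_l(\lambda)\,\frac{1-\psi(t)V(a,b)}2.$$

Our estimator is $\tau^{-1}\sum_xg_l(A_x,B_x)$. Since $\mathbb P[A_x+B_x\ge1]\le\lambda_x$, its variance is at most $\sup|g_l|^2/\tau=O(n^{-3/4})$. By (5) and $w_l(\lambda)\le\min\{1,\lambda^l\}$, its bias for $\theta_\tau$ is at most
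$$C\sup_{t\in I_\gamma}|\psi(t)|\min\{1,(\omega|t|)^{-2l}\}.\tag{7}$$
For $\psi(t)=t$, this is at most $C\omega^{-1}\min\{1,(\omega\gamma)^{1-2l}\}$, as required. For any treatment and fixed $\gamma>0$, it is $O(L^{-l})$.

**Upper bound for $H_{\rm all}$.** Use the function $V$ built for $l=1$ in all the functions $g_1,\dots,g_J$, where $J=\lfloor L/16\rfloor$ and $\psi(t)=t$. Put
$$g_\infty(i,j)=\min\{i,j\}\,\mathbf 1\{i+j\ge J+2\}.$$
The estimator is $\tau^{-1}\sum_x(g_1+\dots+g_J+g_\infty)(A_x,B_x)$.

By (6), $|g_1+\dots+g_J|\le Cn^{1/4}$, so this part has variance $O(n^{-1/2})$. Since $\sum_{l\ge1}w_l(\lambda)\le\min\{1,\lambda\}$, its bias for the corresponding part of $\theta_\tau$ is bounded by (7) with $l=1$.

Now suppose that $W$ of the $s$ labels of $x$ are wrong. Then $\min\{A_x,B_x\}=W-(2W-s)_+$, and Hoeffding's inequality gives
$$\mathbb E(2W-s)_+\le\int_0^\infty e^{-(z+s\gamma)^2/(2s)}dz\le2\sqrt s\,e^{-s\gamma^2/2}.$$
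Using $sw_s(\lambda)=\lambda w_{s-1}(\lambda)$, we obtain
$$\mathbb Eg_\infty(A_x,B_x)=\lambda_x\sum_{l>J}w_l(\lambda_x)\Big(e(x)+O\big(J^{-1/2}e^{-J\gamma^2/2}\big)\Big).$$
The error term is $O(L^{-1/2}(1+\gamma\sqrt L)^{-1})$.

Increasing either argument of $g_\infty$ by one changes it by at most $J+2$. Apply the Poisson Poincaré inequality, $\operatorname{Var}g(A)\le a\,\mathbb E(g(A+1)-g(A))^2$, in each coordinate. This gives $\operatorname{Var}g_\infty(A_x,B_x)\le(J+2)^2\lambda_x$, so the last part of the estimator has variance $O(L^2/n)$.

**Lower bounds.** A best approximation of $|t|$ on $I_\gamma$ can be taken to be even, say $Q(t^2)$. For $|t|\le1$,
$$0\le\sqrt{\gamma^2+(1-\gamma^2)t^2}-|t|\le\gamma.$$
Applying (F3) to $Q(\gamma^2+(1-\gamma^2)t^2)$ gives $E_j(|t|)\ge c_1/j-\gamma$ for all $j\ge1$.

Choose
$$k=\max\Big\{l,\ \big\lfloor\min\{\sqrt L,\ c_1/(4\gamma)\}\big\rfloor\Big\}\asymp\min\{\sqrt L,1/\gamma\}.$$
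If $k\le c_1/(4\gamma)$, then $E_{k+1}(|t|)\ge c_1/(4k)$. Otherwise $k=l$, and $E_{k+1}(|t|)$ is at least its positive value on $I_{\gamma_0}$. In both cases $E_{k+1}(|t|)\ge c/k$.

Inequality (3) with $\kappa=1$ now gives the lower bound $ck^{2l-1}L^{-l}$. This is the claimed rate for $H_l$ and, with $l=1$, for $H_{\rm all}$. ∎

### Proof for Theorem 4

**Lower bound in (a).** Apply (3) with $k=l$. Lemma 2(ii) shows that $E_{l+1}(u)$ is a positive constant.

**Upper bound in (a).** If $m<n$, then $\kappa<2$ and (7) suffices. Assume from now on that $m\ge n$. Put $\kappa'=m/n\ge\kappa/2$ and $\omega^2=\varepsilon L/4$.

*Step 1: estimating a reciprocal power of the frequency.* For $j\ge1$ and $\mu>0$, define
$$G_j(\mu)=1-\big(1-\Phi(\omega\sqrt\mu/j)\big)^j,\qquad \chi_j(\mu)=1-G_j(\mu)\,\mathbb P[\mathrm{Poi}(\mu)<j].$$
Since $0\le G_j(\mu)\le j\,\Phi(\omega\sqrt\mu/j)$,
$$|1-\chi_j(\mu)|\le Cj^{2l+1}(\omega^2\mu)^{-l}.\tag{8}$$

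The function $G_j$ is entire in $\mu$ and equals $1+O(\mu^j)$ near zero. As a series in $z=\omega\sqrt\mu$, it is majorized by $e^z$. So its $i$-th coefficient in $\mu$ is at most $\omega^{2i}/(2i)!$ in absolute value. Therefore
$$e^\mu\chi_j(\mu)=e^\mu-G_j(\mu)\sum_{p<j}\frac{\mu^p}{p!}=\sum_{i\ge j}b_{j,i}\,\mu^i,$$
with
$$i!\,|b_{j,i}|\le1+\sum_{p<j}\binom ip\frac{(\omega^2/2)^{i-p}}{(i-p)!}\le1+2^je^{\omega^2}.$$

Let $U\sim\mathrm{Poi}(\mu)$ and $Q_j(U)=U!\,b_{j,U+j}$. We have
$$\mathbb E\Big(\frac{U!}{(U+j)!}\Big)^2\le\mathbb E\frac{U!}{(U+j)!}\le\mu^{-j}.$$
It follows that
$$\mathbb EQ_j(U)=\mu^{-j}\chi_j(\mu),\qquad \mathbb EQ_j(U)^2\le(1+2^je^{\omega^2})^2\mu^{-j}.\tag{9}$$

*Step 2: the estimator.* Let $J=\lceil(2l/\beta)\log(\kappa'L)\rceil=O(\sqrt L)$. For odd $j\le J$, put
$$\kappa_j=\kappa'\exp\Big(-\frac{(1-\varepsilon)\beta j}{2l}\Big),\qquad s_j=l+1+j.$$
Let $U_{x,j}\sim\mathrm{Poi}(\kappa_j\lambda_x)$ count the unlabeled arrivals of $x$ by time $\kappa_j$.

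Suppose that $x$ has exactly $s_j$ labels. In the polynomial $\psi\Delta_j$ from Lemma 2, replace each power $t^p$ by the product of the first $p$ labels of $x$. The result $P_{x,j}$ has conditional mean $\psi(t_x)\Delta_j(t_x)$ and satisfies $|P_{x,j}|\le C^j$. Define
$$Y_{x,j}=\frac{s_j!}{l!}\,\mathbf 1\{A_x+B_x=s_j\}\,P_{x,j}\,\kappa_j^j\,Q_j(U_{x,j}),$$
$$\hat H=\frac1{2\tau}\sum_x\Big((l+1)\mathbf 1\{A_x+B_x=l+1\}-\sum_{j\le J,\ j\text{ odd}}Y_{x,j}\Big).$$

*Step 3: bias.* The first term in the bracket has mean $\lambda_xw_l(\lambda_x)$. By (9),
$$\mathbb EY_{x,j}=\lambda_xw_l(\lambda_x)\,\psi(t_x)\Delta_j(t_x)\,\chi_j(\kappa_j\lambda_x).$$
Lemma 2(i), inequality (8) and $w_l(\lambda)\le\min\{1,\lambda^l\}$ bound the bias for $\theta_\tau$ by
$$Ce^{-\beta J/2}+C\sum_{j\le J}e^{-\beta j/2}j^{2l+1}(\omega^2\kappa_j)^{-l}\le\frac{C}{(\kappa'L)^{l}}\Big(1+\sum_{j\ge1}j^{2l+1}e^{-\varepsilon\beta j/2}\Big).$$
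This is $O((\kappa L)^{-l})$.

*Step 4: variance.* Again by (9),
$$\mathbb EY_{x,j}^2\le\lambda_x\,s_j!\,C^{2j}\,(1+2^je^{\omega^2})^2\,\kappa_j^j.$$
Maximizing a quadratic in $j$ and using $\kappa'\le\kappa_*^{1-\varepsilon}$ gives
$$\log\kappa_j^j=j\log\kappa'-\frac{(1-\varepsilon)\beta j^2}{2l}\le\frac{l\log^2\kappa'}{2(1-\varepsilon)\beta}\le(1-\varepsilon)L.$$
Moreover $e^{2\omega^2}=n^{\varepsilon/2}$. The remaining factors are $\exp(O(J\log J))=n^{o(1)}$, so $\mathbb EY_{x,j}^2\le\lambda_xn^{1-\varepsilon/2+o(1)}$.

For a given $x$, at most one term in the bracket is nonzero, and the brackets are independent across $x$. Thus $\operatorname{Var}\hat H\le n^{-\varepsilon/2+o(1)}$. Since $(\kappa L)^{-l}\ge n^{-o(1)}$, the standard deviation is negligible, and (a) follows.

**Upper bound in (b).** Discard unlabeled data, or simulate them if $D$ is known, so that $\kappa\asymp\kappa_*^{1-\varepsilon}$. Part (a) gives an error of at most $C\kappa_*^{-l(1-\varepsilon)}$ for every fixed $\varepsilon$. It remains to note that $\kappa_*^{-l}=\exp(-\sqrt{2l\beta L})$.

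**Lower bound in (b).** Put
$$y=\sqrt{\beta L/(2l)},\qquad N=\lceil ne^y\rceil,\qquad \lambda=n/N,\qquad k=\lceil L/y\rceil+1.$$
Let $D$ be uniform on $N$ points and known to the estimator, so that unlabeled data carry no information.

Take $\xi$ from (F1) for $u$ and degree $k$, and write $2\xi=\xi_1-\xi_0$ with probability measures $\xi_0,\xi_1$. Under prior $b$, draw the values $t_x$ independently from $\xi_b$.

The probability that some instance appears more than $k$ times is at most $N\lambda^{k+1}=n\lambda^k\le e^{-y}$. Given any sequence of instances in which this does not happen, the labels have the same law under both priors, because $\xi_0$ and $\xi_1$ share their first $k$ moments. So the two laws of the data are at distance $o(1)$.

By Lemma 1 and Chebyshev's inequality, under prior $b$ the harm $H_\varphi$ lies within $n^{-1/3}$ of $w_l(\lambda)\int r\,d\xi_b$ with probability $1-o(1)$. By Lemma 2(ii), these two values differ by
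$$w_l(\lambda)E_k(u)\ge L^{-O(1)}\exp\Big(-ly-\frac{\beta L}{2y}\Big)=L^{-O(1)}\exp\big(-\sqrt{2l\beta L}\big).$$
The testing argument that led to (3) completes the proof. ∎

### Proof for Theorem 5

Put $d=r-r'$. Suppose first that $d\le0$ on $I_\gamma$. Always choosing $\varphi$ has regret $\mathbb E(H_\varphi-H_{\varphi'})_+$, which is $O(n^{-1/2})$ by Lemma 1. The case $d\ge0$ is symmetric.

Now suppose that $d(t_-)<0<d(t_+)$ for some $t_\pm\in I_\gamma$. For the upper bound, estimate both harms as in Theorem 4(a), whose upper bound also applies to the coin flip, and select the smaller estimate. The regret is at most the sum of the two estimation errors.

For the lower bound, note that $d$ is $\operatorname{sgn}(t)$ times a nonzero polynomial. By Lemma 2(ii), $E_{l+1}(d)>0$. Take $\xi$ from (F1) for $d$ and degree $l+1$, and take $\nu$ from Lemma 3 with $k=l$. Write $\nu\otimes\xi=\mu_1-\mu_0$ with probability measures, and set
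$$\mu_b'=\alpha\mu_b+(1-\alpha)\mu_*,$$
where $\mu_*$ is a mixture of the point masses at $(1,t_-)$ and $(1,t_+)$.

As the mixture varies, $\int w_l(\lambda)d(t)\,\mu_*(d\lambda,dt)$ covers a fixed neighborhood of zero. The corresponding integrals for $\mu_0$ and $\mu_1$ lie in $[-1,1]$. So for a sufficiently small constant $\alpha$, we can choose $\mu_*$ to make the integrals for $\mu_1'$ and $\mu_0'$ equal to $\Gamma/2$ and $-\Gamma/2$, where
$$\Gamma=\alpha\,E_{l+1}(d)\int w_l\,d\nu\ge c(\kappa L)^{-l}.$$

Apply Lemma 4 to $\mu_0'$ and $\mu_1'$. With probability $1-o(1)$, the difference $H_\varphi-H_{\varphi'}$ exceeds $\Gamma/4$ under $\Pi_1$ and is below $-\Gamma/4$ under $\Pi_0$. The two laws of the data are at distance $o(1)$. Every selector therefore chooses the worse treatment with probability at least $1/2-o(1)$ under one of the priors, and its regret is $\Omega((\kappa L)^{-l})$. ∎
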